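\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\DA}{\mathcal D(\mathcal A)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title{\bf A short proof of logarithmic stability for wave equations coupled by velocities of anti-symmetric type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two wave equations with Dirichlet conditions on a smooth bounded domain, coupled anti-symmetrically by velocities, only one of which is damped. Cui and Wang showed that the energy of regular solutions decays logarithmically if the coupling and the damping are bounded below by a positive constant on a common nonempty open set. We give a short proof of this theorem and of the resolvent bound behind it. Their interpolation inequality for a coupled elliptic system is replaced by one unweighted use of Green's formula. The scalar Carleman estimate and the decay criterion that we need are proved as well. The argument also covers two equations with different principal parts.
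\end{abstract}

\section{Introduction and Main Results}

Throughout, $\Omega$ is a bounded connected open subset of $\R^n$ whose boundary is smooth. The matrix $G=(g^{jk})\in C^1(\overline\Omega;\R^{n\times n})$ is symmetric and positive definite at each point of $\overline\Omega$, and we write
\[
Lw=\dv(G\nabla w),\qquad |\xi|_g^2=G\xi\cdot\overline\xi .
\]
The system under study is
\begin{equation}\label{wave}
\begin{cases}
y_{tt}-Ly+\alpha(x)z_t+\beta(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
z_{tt}-Lz-\alpha(x)y_t=0&\text{in }(0,+\infty)\times\Omega,\\
y=z=0&\text{on }(0,+\infty)\times\partial\Omega,\\
(y,z,y_t,z_t)|_{t=0}=U_0&\text{in }\Omega .
\end{cases}
\end{equation}
The hypothesis on $\alpha,\beta\in L^\infty(\Omega;\R)$ is that, for some $\delta>0$ and some nonempty open set $\omega\subset\Omega$,
\begin{equation}\label{geo}
\beta\ge0\ \text{ a.e. in }\Omega,\qquad \alpha\ge\delta\ \text{ and }\ \beta\ge\delta\ \text{ a.e. in }\omega .
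\end{equation}

Function spaces are complex, and $\|\cdot\|$, $(\cdot,\cdot)$ denote the norm and inner product of $L^2(\Omega)$, for scalar or vector functions. Put $W=(y,z)$, $V=W_t$ and $U=(W,V)$. Then \eqref{wave} becomes $U'=\cA U$, $U(0)=U_0$, in $\cH=H_0^1(\Omega)^2\times L^2(\Omega)^2$, where
\begin{equation}\label{defA}
\begin{gathered}
\cA(W,V)=(V,\,LW-BV),\qquad B=\begin{pmatrix}\beta&\alpha\\-\alpha&0\end{pmatrix},\\
\DA=\big(H^2(\Omega)\cap H_0^1(\Omega)\big)^2\times H_0^1(\Omega)^2 .
\end{gathered}
\end{equation}
We use the norms
\[
\|U\|_\cH^2=\int_\Omega\big(|\nabla y|_g^2+|\nabla z|_g^2+|V|^2\big)dx,\qquad
\|U\|_{\DA}=\|U\|_\cH+\|\cA U\|_\cH .
\]
The operator $\cA$ generates a contraction semigroup (see Subsection \ref{sec:freq}), and the energy of a solution is $\mathbb E(y,z)(t)=\frac12\|e^{t\cA}U_0\|_\cH^2$.

Our purpose is to give a simple proof of the following theorem of Cui and Wang \cite[Theorem 1.1]{CW}.

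\begin{thm}\label{main}
Under \eqref{geo}, there is $C>0$ such that every solution of \eqref{wave} with $U_0\in\DA$ obeys
\begin{equation}\label{decay}
\mathbb E(y,z)(t)\le\frac{C}{\ln^2(t+2)}\,\|U_0\|_{\DA}^2,\qquad\forall t\ge0 .
\end{equation}
In addition, $\mathbb E(y,z)(t)\to0$ as $t\to+\infty$ for every $U_0\in\cH$.
\end{thm}

\begin{rem}
The statement in \cite{CW} has $\ln(t+2)$ in place of $\ln^2(t+2)$. The stronger form \eqref{decay} is the one reached in the proof there, see \cite[(3.19)]{CW}. It is also assumed in \cite{CW} that $\alpha\ge0$ in all of $\Omega$, which we do not use.
\end{rem}

As in \cite{CW}, the decay comes from a bound on the resolvent. The next statement contains both Theorem 1.2 and Corollary 1.1 of \cite{CW}.

\begin{thm}\label{res}
Under \eqref{geo}, there is $C>0$ such that every $\gamma\in\mathbb C$ with $\Re\gamma\ge-e^{-C|\Im\gamma|}/C$ lies in the resolvent set $\rho(\cA)$ and satisfies
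\begin{equation}\label{resest}
\|(\cA-\gamma)^{-1}\|_{\mathcal L(\cH)}\le Ce^{C|\Im\gamma|}.
\end{equation}
\end{thm}

\begin{rem}
According to \cite[Remark 1.6]{CW}, the method of that paper does not directly apply to waves with different speeds. In the present proof only one estimate has to be changed, see Theorem \ref{speeds}.
\end{rem}

\subsection{Previous results}

For one wave equation damped on an arbitrary nonempty open set, logarithmic decay goes back to Lebeau \cite{Lebeau} and Burq \cite{Burq}. Carleman estimates give an exponential bound on the resolvent, and an abstract criterion turns this bound into decay. The criterion was extended by Batty and Duyckaerts \cite{BD}. Chill and Seifert \cite{CS} derived it by Ingham's Fourier argument, and we follow their proof.

For coupled waves with one damping, Alabau, Cannarsa and Komornik \cite{ACK} obtained polynomial decay for coupling by displacements. Fu \cite{Fu} obtained logarithmic decay for such a coupling when the coupling and damping regions merely overlap. Coupling by velocities was treated under geometric multiplier conditions by Alabau-Boussouira, Wang and Yu \cite{AWY}. Kassem, Mortada, Toufayli and Wehbe \cite{KMTW} allowed different speeds, and proved strong stability when the two regions overlap. Testing one equation against the unknown of the other, as we do below, is a standard device in this literature.

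The closest work is \cite{CW}, which contains the only earlier proof of Theorem \ref{main} known to us. Following \cite{Fu}, it lifts the resolvent equation to an elliptic system on $(-2,2)\times\Omega$. Most of the work then goes into a six-step proof of an interpolation inequality for that system \cite[Lemma 3.1]{CW}. A one-dimensional example in \cite[Section 4]{CW} shows that stability can fail if the two regions are disjoint.

Our scalar Carleman estimate is of a classical kind, with the weight of Fursikov and Imanuvilov \cite{FI}. Working directly with the Helmholtz operator is also well established, see \cite{Burq,BJ}. For similar derivations by integration by parts, see \cite[Appendix A]{LL} and \cite[Lemma 3.2]{FLZ}.

\subsection{Main contribution and ideas}

The damping controls $y$ in $\omega$, whereas a scalar Carleman estimate requires control of both $y$ and $z$ on some open set. In \cite{CW} the local terms in $z$ are removed inside the weighted estimate. Each integration by parts then differentiates the weight, and each error must be absorbed with the right power of the large parameter. This takes three nested spatial cutoffs and a chain of weighted local estimates.

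We estimate $z$ locally with no weight at all. Normalize a solution of the stationary system by $\|W\|_{H^1}=1$, and let $\eps\le1$ be the norm of its right-hand side. At a frequency $\sigma$ away from zero, the argument has three steps.
\begin{itemize}
\item Dissipation gives $\|y\|_{L^2(\omega)}\le C\eps^{1/2}$.
\item Test the first equation against $\chi z$, with $\chi$ a cutoff in $\omega$, and move both derivatives off $y$. This gives $\int_\Omega\chi|z|^2dx\le C\eps^{1/2}$.
\item The scalar Carleman estimate now gives $1\le Ce^{C|\sigma|}\eps^{1/2}$.
\end{itemize}
The second step is lossy, since the local norm of $z$ is only bounded by $C\eps^{1/4}$. But we only seek an exponentially small lower bound for $\eps$, and any fixed positive power of $\eps$ suffices for that. Accepting this loss is what shortens the proof. We need no extra variable, no interpolation inequality, no local gradient estimate, and only one spatial cutoff.

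Apart from textbook facts on semigroups, Sobolev spaces and elliptic regularity, the only result used without proof is the existence of the function $\psi$ in \eqref{psi}, which \cite{CW} uses as well.

\subsection{Organization of the paper}

Section \ref{sec:prelim} states and proves the two classical tools, the decay criterion and the scalar Carleman estimate; their counterparts are quoted in \cite{CW}. Section \ref{sec:proofs} contains the argument for the coupled system, and replaces Section 3 of \cite{CW}. Section \ref{sec:speeds} treats different principal parts.

\section{Preliminaries}\label{sec:prelim}

The positive constants $c,C$ may change at each occurrence. They never depend on the parameters $t,N,\sigma,\lambda$ below, or on the functions being estimated.

\subsection{Frequency domain method}\label{sec:freq}

Since the coupling is anti-symmetric,
\begin{equation}\label{diss}
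\Re(BW,W)=\int_\Omega\beta|y|^2dx,\qquad\forall\,W=(y,z)\in L^2(\Omega)^2 .
\end{equation}
Hence $\Re\langle\cA U,U\rangle_\cH=-\Re(BV,V)\le0$ for $U=(W,V)\in\DA$. By elliptic regularity \cite[Theorem 8.12]{GT}, $L$ is an isomorphism from $H^2(\Omega)\cap H_0^1(\Omega)$ onto $L^2(\Omega)$. So $\cA$ has the inverse
\[
\cA^{-1}(F^0,F^1)=\big(L^{-1}(F^1+BF^0),\,F^0\big),
\]
which is compact on $\cH$ by Rellich's theorem. Thus the spectrum of $\cA$ consists of eigenvalues, and we can fix $\sigma_0>0$ such that
\begin{equation}\label{low}
\gamma\in\rho(\cA)\quad\text{and}\quad\|(\cA-\gamma)^{-1}\|_{\mathcal L(\cH)}\le C\qquad\text{for }|\gamma|\le\sigma_0 .
\end{equation}
The Lumer--Phillips theorem \cite[Section 1.4]{Pazy} now shows that $\cA$ generates a contraction semigroup.

\begin{lem}[\cite{Burq,BD}]\label{tauber}
Suppose that $i\R\subset\rho(\cA)$ and that, for some $K>0$,
\begin{equation}\label{axis}
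\|(\cA-i\sigma)^{-1}\|_{\mathcal L(\cH)}\le Ke^{K|\sigma|},\qquad\forall\sigma\in\R .
\end{equation}
Then $\|e^{t\cA}U_0\|_\cH\le C\|U_0\|_{\DA}/\ln(t+2)$ for all $U_0\in\DA$ and $t\ge0$.
\end{lem}

\begin{proof}
We follow \cite[Theorem 2.1(a)]{CS}. Let $\|U_0\|_{\DA}=1$, and extend $U(t)=e^{t\cA}U_0$ by zero to $t<0$. Fix a Schwartz function $\kappa$ whose Fourier transform $\hat\kappa(\sigma)=\int_\R e^{-i\sigma s}\kappa(s)ds$ is supported in $[-1,1]$, with $\hat\kappa(0)=1$. For $t,N\ge1$, put
\[
U_N(t)=\int_\R U(t-s)\,N\kappa(Ns)\,ds .
\]
We have $\|U(t)-U(t-s)\|_\cH\le|s|$ for all $s\in\R$. For $s\le t$ this holds because $\|U'\|_\cH\le1$ on $[0,+\infty)$, and for $s>t$ because the left side is at most $1$. Therefore $\|U(t)-U_N(t)\|_\cH\le C/N$.

For $\eta>0$, the Fourier transform of $e^{-\eta t}U(t)$ is $(\eta+i\sigma-\cA)^{-1}U_0$. Apply Fourier inversion to the convolution of $e^{-\eta t}U(t)$ with $N\kappa(Nt)$, and let $\eta\to0$. As the resolvent is continuous near the segment $[-iN,iN]$, we get
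\[
U_N(t)=\frac1{2\pi}\int_{-N}^Ne^{i\sigma t}\,\hat\kappa(\sigma/N)R(\sigma)U_0\,d\sigma,\qquad R(\sigma)=(i\sigma-\cA)^{-1}.
\]
Since $R'=-iR^2$, one integration by parts gives $\|U_N(t)\|_\cH\le CNe^{2KN}/t\le Ce^{3KN}/t$. For $t\ge e^{6K}$, the choice $N=(\ln t)/(6K)$ yields $\|U(t)\|_\cH\le C/\ln t+Ct^{-1/2}$. For smaller $t$, use $\|U(t)\|_\cH\le1$.
\end{proof}

\subsection{Global Carleman estimates}

Fix an open ball $\omega_0$ with $\overline{\omega_0}\subset\omega$, and $\chi\in C_0^\infty(\omega)$ with $0\le\chi\le1$ and $\chi=1$ in $\omega_0$. By \cite[Lemma 1.1]{FI}, there is $\psi\in C^2(\overline\Omega;\R)$ with
\begin{equation}\label{psi}
\psi>0\ \text{ in }\Omega,\qquad\psi=0\ \text{ on }\partial\Omega,\qquad\nabla\psi\ne0\ \text{ in }\overline\Omega\setminus\omega_0 .
\end{equation}
(It is obtained by moving the critical points of a Morse function into $\omega_0$.) For $\lambda,\mu\ge1$ and $\sigma\in\R$, set
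\[
\phi=e^{\mu\psi},\qquad\theta=e^{\lambda\phi},\qquad P=L+\sigma^2 .
\]

\begin{thm}\label{carleman}
For each sufficiently large $\mu$ there are $C,\lambda_0\ge1$ such that
\begin{equation}\label{carl}
\lambda\|\theta\nabla w\|^2+\lambda^3\|\theta w\|^2\le C\|\theta Pw\|^2+C\lambda^3\int_\Omega\chi\theta^2|w|^2dx
\end{equation}
for all $\sigma\in\R$, $\lambda\ge\lambda_0(1+|\sigma|)$ and $w\in H^2(\Omega)\cap H_0^1(\Omega)$.
\end{thm}

\begin{proof}
Since $P$ has real coefficients, we may take $w$ real. Let $v=\theta w$, and define
\[
h=|\nabla\psi|_g^2,\qquad X=\mu\phi\,G\nabla\psi,\qquad q=\sigma^2+\lambda^2\mu^2\phi^2h,\qquad m=\mu^2\phi\,(2h+\chi).
\]
These are all of class $C^1$ on $\overline\Omega$. The choice of $m$ is the usual one except for the term $\chi$, which keeps a local gradient term out of \eqref{carl}. With $r=m-\dv X$, the product rule gives
\[
\theta Pw-\lambda rv=(Lv+qv)-\lambda(2X\cdot\nabla v+mv).
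\]
From $(a-b)^2\ge-4ab$ we deduce
\begin{equation}\label{upper}
4\lambda J\le\|\theta Pw-\lambda rv\|^2,\qquad\text{where}\quad J=-\int_\Omega(Lv+qv)(2X\cdot\nabla v+mv)\,dx .
\end{equation}

\textbf{Step 1.} We integrate by parts in $J$. Let $\nu$ be the outer unit normal, and put
\[
Q=\sum_{j,k,l}\big(2g^{jk}X^l_{x_k}v_{x_j}v_{x_l}-X^lg^{jk}_{x_l}v_{x_j}v_{x_k}\big).
\]
The $W^{1,1}$ vector field $2(X\cdot\nabla v)G\nabla v-|\nabla v|_g^2X$ has divergence
\[
2(X\cdot\nabla v)Lv+Q-(\dv X)|\nabla v|_g^2 .
\]
On $\partial\Omega$ we have $\nabla v=(\partial_\nu v)\nu$, so its normal component is $(X\cdot\nu)|\nabla v|_g^2$. This is nonpositive, because $X\cdot\nu=\mu\phi\,(\partial_\nu\psi)|\nu|_g^2\le0$ by \eqref{psi}. We obtain the first of the following relations; the other two use only $v|_{\partial\Omega}=0$:
\begin{align*}
-\int_\Omega 2(X\cdot\nabla v)Lv\,dx&\ge\int_\Omega\big(Q-(\dv X)|\nabla v|_g^2\big)dx,\\
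-\int_\Omega mv\,Lv\,dx&=\int_\Omega\big(m|\nabla v|_g^2+v\,G\nabla m\cdot\nabla v\big)dx,\\
-\int_\Omega qv\,(2X\cdot\nabla v+mv)\,dx&=\int_\Omega(X\cdot\nabla q-rq)\,v^2dx .
\end{align*}
Their sum is
\begin{equation}\label{lower}
J\ge\int_\Omega\Big(Q+r|\nabla v|_g^2+(X\cdot\nabla q-rq)\,v^2+v\,G\nabla m\cdot\nabla v\Big)dx .
\end{equation}

\textbf{Step 2.} We choose $\mu$ and then $\lambda$. The constants in $O(\cdot)$ depend only on $G$ and $\psi$. From $X^l_{x_k}=\mu^2\phi\,\psi_{x_k}(G\nabla\psi)^l+O(\mu\phi)$ we find
\begin{align*}
Q&=2\mu^2\phi\,(G\nabla\psi\cdot\nabla v)^2+O(\mu\phi)|\nabla v|_g^2,\\
r&=\mu^2\phi\,\big(h+\chi+O(\mu^{-1})\big),\\
X\cdot\nabla q-rq&=\lambda^2\mu^4\phi^3\big(h^2-h\chi+O(\mu^{-1})\big)-\sigma^2r .
\end{align*}
By \eqref{psi}, $h+\chi$ has a positive minimum on $\overline\Omega$. Also $h^2-h\chi=(h+\chi)^2-(3h+\chi)\chi$. For every sufficiently large $\mu$, the $O(\cdot)$ terms are therefore absorbed by the terms in $h+\chi$ and $(h+\chi)^2$. Fix such a $\mu$, and let constants depend on it. With Young's inequality for its last term, \eqref{lower} gives
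\[
J\ge c\big(\|\nabla v\|^2+\lambda^2\|v\|^2\big)-C\lambda^2\int_\Omega\chi v^2dx-C(1+\sigma^2)\|v\|^2 .
\]
Together with \eqref{upper}, this yields
\[
\lambda\|\nabla v\|^2+\lambda^3\|v\|^2\le C\|\theta Pw\|^2+C\lambda^3\int_\Omega\chi v^2dx+C(\lambda^2+\lambda\sigma^2)\|v\|^2 .
\]
The last term is absorbed on the left when $\lambda\ge\lambda_0(1+|\sigma|)$ with $\lambda_0$ large. Since $\theta\nabla w=\nabla v-\lambda v\nabla\phi$, estimate \eqref{carl} follows.
\end{proof}

\section{Proofs of main theorems}\label{sec:proofs}

We first derive Theorem \ref{res} from a local estimate, Lemma \ref{key}, and then deduce Theorem \ref{main}. The lemma is proved in Subsection \ref{sec:key}.

\subsection{Proof of Theorem \ref{res}}\label{sec:res}

Let $\sigma\in\R$ with $|\sigma|\ge\sigma_0$, let $U=(W,V)\in\DA$ with $W=(y,z)$, and put $F=(F^0,F^1)=(\cA-i\sigma)U$. Then $V=i\sigma W+F^0$ and
\begin{equation}\label{stat}
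PW-i\sigma BW=f,\qquad\text{that is,}\qquad
\begin{cases}
Py-i\sigma\beta y-i\sigma\alpha z=f_1,\\
Pz+i\sigma\alpha y=f_2,
\end{cases}
\end{equation}
with $f=(f_1,f_2)=F^1+(B+i\sigma)F^0$.

\begin{lem}\label{key}
Assume \eqref{geo} and $|\sigma|\ge\sigma_0$. If $W\in(H^2(\Omega)\cap H_0^1(\Omega))^2$ solves \eqref{stat} with $\|W\|_{H^1}=1$ and $\|f\|\le1$, then
\begin{equation}\label{local}
\int_\Omega\chi|W|^2dx\le C\|f\|^{1/2}.
\end{equation}
\end{lem}

Fix $\mu$ as in Theorem \ref{carleman}, apply \eqref{carl} to $y$ and to $z$, and add. By \eqref{stat},
\[
\|\theta PW\|^2\le2\|\theta f\|^2+C\sigma^2\|\theta W\|^2 .
\]
Take $\lambda=\lambda_1(1+|\sigma|)$, with a constant $\lambda_1\ge\lambda_0$ so large that the resulting multiple of $\sigma^2\|\theta W\|^2$ is absorbed by $\lambda^3\|\theta W\|^2$. Since $1\le\theta\le e^{C\lambda}$, we obtain
\begin{equation}\label{uc}
\|W\|_{H^1}^2\le Ce^{C|\sigma|}\Big(\|f\|^2+\int_\Omega\chi|W|^2dx\Big).
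\end{equation}
Suppose that $\|W\|_{H^1}=1$. Either $\|f\|>1$, or \eqref{local} and \eqref{uc} give $1\le Ce^{C|\sigma|}\|f\|^{1/2}$, which we square. In both cases $1\le Ce^{C|\sigma|}\|f\|$. As \eqref{stat} is linear, it follows that, without any normalization,
\[
\|W\|_{H^1}\le Ce^{C|\sigma|}\|f\| .
\]
The formulas for $V$ and $f$ now give $\|U\|_\cH\le Ce^{C|\sigma|}\|F\|_\cH$. In particular $i\sigma$ is not an eigenvalue, so $i\sigma\in\rho(\cA)$. With \eqref{low}, this proves that $i\R\subset\rho(\cA)$ and that \eqref{axis} holds for some $K>0$.

Finally, let $\gamma\in\mathbb C$ and $M=Ke^{K|\Im\gamma|}$. If $|\Re\gamma|\le1/(2M)$, the Neumann series at $i\Im\gamma$ shows that $(\cA-\gamma)^{-1}$ exists and has norm at most $2M$. If $\Re\gamma>1/(2M)$, the same is true because $\cA$ generates a contraction semigroup, so that the norm is at most $1/\Re\gamma$. Theorem \ref{res} follows with $C=2K$. \hfill$\Box$

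\subsection{Proof of Theorem \ref{main}}

Theorem \ref{res} gives the hypothesis of Lemma \ref{tauber}, and the square of the conclusion of that lemma is \eqref{decay}. Since $\DA$ is dense in $\cH$ and the operators $e^{t\cA}$ are contractions, $e^{t\cA}U_0\to0$ for every $U_0\in\cH$. \hfill$\Box$

\subsection{Proof of Lemma \ref{key}}\label{sec:key}

Write $\eps=\|f\|\le1$.

\textbf{Step 1.} The damping controls $y$. The number $(PW,W)$ is real, so \eqref{stat} and \eqref{diss} give $\sigma\int_\Omega\beta|y|^2dx=-\Im(f,W)$. By \eqref{geo},
\begin{equation}\label{ysmall}
\delta\sigma_0\|y\|_{L^2(\omega)}^2\le\eps .
\end{equation}

\textbf{Step 2.} The coupling controls $z$. Take the inner product of the first equation of \eqref{stat} with $\chi z$. By Green's formula,
\begin{equation}\label{green}
i\sigma\int_\Omega\alpha\chi|z|^2dx=\big(y,P(\chi z)\big)-i\sigma(\beta y,\chi z)-(f_1,\chi z).
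\end{equation}
The second equation of \eqref{stat} and the bound $|\sigma|\ge\sigma_0$ show that
\begin{equation}\label{comm}
\|P(\chi z)\|=\big\|\chi(f_2-i\sigma\alpha y)+2G\nabla\chi\cdot\nabla z+(L\chi)z\big\|\le C|\sigma| .
\end{equation}
Both $\chi z$ and $P(\chi z)$ vanish outside $\omega$, and $\alpha\ge\delta$ in $\omega$. Hence \eqref{green} gives
\[
\delta|\sigma|\int_\Omega\chi|z|^2dx\le C|\sigma|\,\|y\|_{L^2(\omega)}+\eps .
\]
Dividing by $|\sigma|$ and using \eqref{ysmall}, we get $\int_\Omega\chi(|y|^2+|z|^2)dx\le C(\eps+\eps^{1/2})\le C\eps^{1/2}$. \hfill$\Box$

\section{An extension to different propagation speeds}\label{sec:speeds}

Let $G_1,G_2$ satisfy the assumptions made on $G$, and put $L_j=\dv(G_j\nabla\,\cdot\,)$. In \eqref{wave} and \eqref{defA}, replace $Ly$ by $L_1y$ and $Lz$ by $L_2z$. In the norm of $\cH$, use $G_1$ for $\nabla y$ and $G_2$ for $\nabla z$.

\begin{thm}\label{speeds}
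Under \eqref{geo}, the conclusions of Theorems \ref{main} and \ref{res} hold for this system.
\end{thm}

\begin{proof}
Put $P_j=L_j+\sigma^2$, and read $LW$ as $(L_1y,L_2z)$ and $PW$ as $(P_1y,P_2z)$. Subsection \ref{sec:freq} is unchanged. The function $\psi$ does not depend on $G$, so for large $\mu$ Theorem \ref{carleman} holds for $P_1$ and $P_2$ with the same weight. This gives \eqref{uc}. Estimate \eqref{ysmall} is also unchanged, and \eqref{green} holds with $P_1$ in place of $P$.

Only \eqref{comm} used the equality of the two operators. In its place, elliptic regularity and the equation $L_2z=f_2-\sigma^2z-i\sigma\alpha y$ give, under the hypotheses of Lemma \ref{key},
\[
\|P_1(\chi z)\|\le C\|z\|_{H^2}+\sigma^2\le C\|L_2z\|+\sigma^2\le C\sigma^2 .
\]
So \eqref{local} holds with right-hand side $C|\sigma|\,\|f\|^{1/2}$. The extra factor $|\sigma|$ is absorbed by $e^{C|\sigma|}$ in Subsection \ref{sec:res}, and the rest of Section \ref{sec:proofs} applies as written.
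\end{proof}

\end{document}
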